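# Gaussian Subspace Newton Value Iteration Can Diverge for Every Step Size: A Sharp Threshold in Discount and Sketch Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Value Iteration solves the smooth Bellman equation from any starting point. A natural way to make it cheaper is to restrict the Newton system to a random subspace. Liu et al. (2024) set this option aside because the Bellman Jacobian is asymmetric, which makes it hard to analyze. We show that the obstacle is real, and we locate it exactly for Gaussian sketches whose size is a fixed fraction $\rho$ of the number of states $n$.

For each discount factor $\gamma>2\sqrt2-2$ there is an explicit window of ratios in which the method fails on a well-conditioned deterministic Markov Decision Process (MDP) with one action. It diverges almost surely for every nonzero constant step size. It converges with probability zero under every rule that fixes the step size before drawing the sketch. As $\gamma\to1$, the window runs from about $8(1-\gamma)$ to about $1-(1-\gamma)^2$.

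Conversely, let $\gamma<2\sqrt2-2$, or let $\rho$ lie outside the closed window. Then, for large $n$, a suitably damped method reduces the error at a linear rate from any starting point, on every MDP whose policy Jacobians are uniformly well conditioned. This holds with high probability over exponentially many iterations.

## Introduction

Second-order methods solve an MDP in few iterations, but each iteration requires a large linear solve. Kamanchi, Diddigi, and Bhatnagar (2021) apply Newton's method to a smoothed Q-Bellman equation. Liu et al. (2024) work with state values instead and obtain the globally convergent Newton Value Iteration (NVI). Their Sketched Newton Value Iteration (SNVI) shrinks the linear system to size $k$ by using sketched normal equations. For SNVI they prove a sublinear rate under star-convexity assumptions, and they name a linear rate as a target for improvement.

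Convex optimization suggests a direct route to that target. Randomized Subspace Newton (Gower et al. 2019) replaces the Newton matrix $J$ by $S^\top JS$, where $S$ is a random $n\times k$ matrix. Under relative smoothness and convexity it converges globally at a linear rate. Liu et al. consider this method and pass over it because the Bellman Jacobian is asymmetric. It has remained unclear whether the asymmetry obstructs only the analysis or the method itself.

We answer this question for Gaussian sketches with $k=\lfloor\rho n\rfloor$, and we call the method Subspace Newton Value Iteration (SubNVI). Put $\gamma_c=2\sqrt2-2\approx0.828$. For $\gamma\in[\gamma_c,1)$, define

$$
b_\pm=\frac{2+\gamma\pm\sqrt{(2+\gamma)^2-8}}{4\gamma},\qquad \rho_+=b_+,\qquad
\rho_-=\begin{cases} b_-, & \gamma\le\frac{3\sqrt5-5}{2},\\[4pt] \dfrac{(1-\gamma)(1+\gamma)^3}{\gamma(2-\gamma)^3}, & \text{otherwise.}\end{cases}\tag{1}
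$$

| $\gamma$ | 0.85 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $\rho_-$ | 0.735 | 0.573 | 0.077 | 0.008 |
| $\rho_+$ | 0.941 | 0.983 | 0.9999 | 0.999999 |

The contributions are the following.

- **Divergence (Theorem 1).** For $\gamma>\gamma_c$, $\rho\in(\rho_-,\rho_+)$ and large $n$, we construct a one-action MDP whose Jacobian has condition number bounded independently of $n$. If each step size is chosen before its sketch, SubNVI started at zero converges with probability zero. It diverges almost surely unless the step sizes are absolutely summable. With unit steps, the error grows asymptotically by a factor $\Omega(\sqrt n)$ per iteration.
- **Line searches and restarts (Theorem 1).** On the same MDP, halving the error takes $\Omega(n)$ iterations even with an exact line search and restarts from earlier iterates. Value iteration needs a number of iterations independent of $n$.
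- **Sharpness (Theorem 2).** If $\gamma<\gamma_c$ or $\rho\notin[\rho_-,\rho_+]$, then for large $n$ damped SubNVI has a global linear rate with high probability, over exponentially many iterations. This holds for any number of actions and without star-convexity, provided that all policy Jacobians are uniformly well conditioned.

Apart from the boundary of the window, these results determine when Gaussian subspace Newton is reliable on well-conditioned MDPs. They also show that enlarging the sketch can turn a convergent method into a divergent one, although the full sketch gives NVI.

## Related Work

SNVI is an instance of the Sketched Newton–Raphson method (Yuan, Lazaric, and Gower 2022), which extends sketch-and-project (Gower and Richtárik 2015) to nonlinear equations. The guarantees for two-sided sketches in Gower et al. (2019) and Hanzely (2023) concern positive semidefinite Hessians. In that setting, LeJeune et al. (2024) show that a sketched inverse behaves like a ridge-regularized inverse. Lemma 6 below gives a version of this equivalence for Bellman Jacobians outside the window.

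For one action, a SubNVI step solves a projected Bellman equation with random features and uniform state weights. Such equations are known to misbehave for particular features and weights (Scherrer 2010; Kolter 2011). Our MDP is built from the star graph that Baird (1995) used, with hand-picked features, to make temporal-difference learning diverge. Here the features are isotropic and are redrawn at every step, so the instance has no control over them.

Ghavamzadeh et al. (2010) give error bounds for least-squares temporal-difference learning with one random projection. Pan, Azer, and White (2017) find experimentally that two-sided sketches introduce substantial bias. Brellmann et al. (2024) study a double-descent peak near the point where the numbers of features and visited states agree. We are not aware of an earlier published divergence theorem or stability threshold for the resampled iteration.

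The mechanism behind our lower bound is that a non-Hermitian random matrix is nearly singular when zero lies in the bulk of its spectrum. This is well studied for invariant and shifted Gaussian ensembles (Guionnet, Krishnapur, and Zeitouni 2011; Cipolloni, Erdős, and Schröder 2020), and we prove directly the estimate that we need. The converse uses the results of Bandeira, Boedihardjo, and van Handel (2023), a Fock-space factorization in the spirit of Lehner (1999), and the smoothed norms of Chen et al. (2020).

## Preliminaries

Consider an MDP with $n$ states, finitely many actions, rewards $r_{sa}$, transition vectors $P_{sa}$ and discount factor $\gamma\in(0,1)$. For $\beta>0$, let

$$
T_\beta(v)_s=\frac1\beta\log\sum_a e^{\beta(r_{sa}+\gamma P_{sa}^\top v)},\qquad F(v)=v-T_\beta(v).
$$

Let $v^*$ be the unique zero of $F$. The Jacobian of $F$ is $J(v)=I-\gamma P_\pi$, where $\pi$ is the softmax policy at $v$. With one action, $F$ is affine and does not depend on $\beta$.

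**Conditioning.** An MDP is *$\kappa$-conditioned* if $\|(I-\gamma P_\pi)^{-1}\|\le\kappa$ for every stationary policy $\pi$. Since $0\le\gamma P_\pi\le(I-\gamma P_\pi)^{-1}$ entrywise, this also gives $\|\gamma P_\pi\|\le\kappa$. For example, if all transition probabilities are at most $C/n$, one can take $\kappa=\sqrt C/(1-\gamma)$.

**Notation.** We write $\delta=1-\gamma$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on fixed parameters such as $\gamma,\rho,\kappa$, but never on $n$, the iterate or the step size. Throughout, $n$ is sufficiently large.

**Standard facts.** We use the following results.

- **(F1)** Let $\Gamma$ be an $i\times j$ standard Gaussian matrix with $i\le j$. Its singular values lie within $\sqrt i+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$. If $i\le(1-c)j$, then $\|\Gamma\|/\sqrt j$ and $\sqrt j/\sigma_{\min}(\Gamma)$ have bounded moments of each fixed order as $j\to\infty$ (Davidson and Szarek 2001; Halko, Martinsson, and Tropp 2011). The matrix $(\Gamma\Gamma^\top)^{-1/2}\Gamma$ is distributed as $i$ rows of a Haar orthogonal matrix.
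- **(F2)** Let $X$ be $N\times k$ standard Gaussian with $N\le k$, and let $A\succeq0$ be fixed. Then $\|XAX^\top-(\operatorname{tr}A)I\|\le C\|A\|\sqrt{kN}$ with probability at least $1-2e^{-N}$, for an absolute constant $C$. This is the Hanson–Wright inequality applied on a net (Vershynin 2018).
- **(F3)** Let $\Sigma=\sum_i d_is_is_i^\top$, with independent standard Gaussian $s_i\in\mathbb R^k$ and weights $d_i$ in a fixed compact subset of $(0,\infty)$. Suppose that the number of terms is between $(1+c)k$ and $Ck$. Then $\operatorname{tr}\Sigma^{-1}-\omega_k\to0$ in probability, where $\omega_k>0$ solves $\sum_i d_i\omega_k/(1+d_i\omega_k)=k$ (Silverstein and Bai 1995, together with (F1)).
- **(F4)** A function on $SO(n)$ that is $1$-Lipschitz in the Frobenius norm deviates from its median by more than $t$ with probability at most $Ce^{-cnt^2}$ (Meckes 2019).
- **(F5)** Let $g$ have an even density with convex superlevel sets, and let $\mathcal K$ be convex and symmetric. Then $\mathbb P(x+g\in\mathcal K)\le\mathbb P(g\in\mathcal K)$ for every $x$ (Anderson 1955).

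## Subspace Newton Value Iteration

### The SubNVI Algorithm

Fix $\rho\in(0,1)$ and let $k=\lfloor\rho n\rfloor$. At iteration $t$, draw a fresh standard Gaussian matrix $S_t\in\mathbb R^{n\times k}$ and set

$$
v_{t+1}=v_t-\alpha_td_t,\qquad d_t=S_t\big(S_t^\top J(v_t)S_t\big)^\dagger S_t^\top F(v_t).\tag{2}
$$

As in SNVI, the linear system has size $k$. We call the real step sizes $\alpha_t$ *predictable* if each is chosen before $S_t$ is drawn. They may depend on the MDP and on the entire past.

### The Unstable Window

For $\omega>0$, write $a=\delta\omega/(1+\delta\omega)$ and $b=\omega/(1+\omega)$. Both theorems are governed by the quantity

$$
\Theta(\gamma,\rho)=\max\Big\{2b-\frac{a(2b-a)}{\rho}\;:\;\omega>0,\ a\le\rho\le b\Big\}.\tag{3}
$$

The feasible $\omega$ form the interval $\big[\frac{\rho}{1-\rho},\frac{\rho}{\delta(1-\rho)}\big]$, so $\Theta$ is continuous in $\rho$.

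**Lemma 1.** *If $\gamma>\gamma_c$ and $\rho_-<\rho<\rho_+$, then $\Theta>1$. If $\gamma<\gamma_c$ or $\rho\notin[\rho_-,\rho_+]$, then $\Theta<1$.*

*Proof.* The objective in (3) is less than $1$ when $b\le1/2$. For $b>1/2$, put $g(b)=a(2b-a)/(2b-1)$, and note that $g(b)>a$. Hence $\Theta\ge1$ exactly when $g(b)\le\rho\le b$ for some $b\in(1/2,1)$. Likewise, $\Theta>1$ exactly when $g(b)<\rho\le b$ for some such $b$.

Since $b-a=\gamma b(1-b)/(1-\gamma b)$, we have

$$
g(b)\le b\iff b(1-b)\le(b-a)^2\iff 2\gamma^2b^2-(2\gamma+\gamma^2)b+1\le0,
$$

and the same holds with strict inequalities. There is no solution if $\gamma<\gamma_c$. Otherwise the solutions form the interval $[b_-,b_+]\subset(1/2,1)$.

Let $g_*$ be the minimum of $g$ on this interval. Then $\Theta\ge1$ forces $\rho\in[g_*,b_+]$. Conversely, if $\rho\in(g_*,b_+)$ then $\Theta>1$: take $b=\rho$ when $\rho>b_-$, and take the minimizer otherwise.

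It remains to show that $g_*=\rho_-$. With $t=1/b\in(1,2)$,

$$
g=\frac{\delta\,((1+\gamma)t-2\gamma)}{(t-\gamma)^2(2-t)},
$$

and $dg/dt$ has the sign of $(t-1)((1+\gamma)t-3\gamma)$. So $g$ decreases and then increases in $b$, with its minimum at $b_0=(1+\gamma)/(3\gamma)<b_+$. The value $g(b_0)$ is the second expression for $\rho_-$ in (1). Finally, $b_0\ge b_-$ is equivalent to $g(b_0)\le b_0$, which reads $(2\gamma-1)(\gamma^2+5\gamma-5)\ge0$. When this fails, $g_*=g(b_-)=b_-$. ∎

## Divergence Inside the Window

In this section, $\gamma>\gamma_c$ and $\rho\in(\rho_-,\rho_+)$.

### MDP Instances

By Lemma 1 and continuity, we can fix $\omega$ with $a<\rho<b$ at which the objective in (3) exceeds $1$. Set

$$
\theta=\frac{\rho-a}{b-a},\qquad s_L=\theta b(1-b),\qquad s_A=(1-\theta)a(1-a).
$$

Expanding gives $\theta(b-a)^2-s_L-s_A=2b\rho-a(2b-a)-\rho>0$. We can therefore fix $z\in(0,1)$ with

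$$
\frac{\theta(b-a)^2}{s_L+s_A}>\frac1{z^2}.\tag{4}
$$

Let $q$ be a large integer depending only on $\gamma$ and $\rho$, and let $N=\lfloor\theta n/q\rfloor$. The MDP has one action, and every reward equals $1$. Its states are:

- $N$ absorbing states, called *hubs*;
- $q$ *leaves* for each hub, each of which moves to that hub;
- $n-(q+1)N$ further absorbing states.

Thus $v^*=\mathbf 1/\delta$. Let column $i$ of $H\in\mathbb R^{n\times N}$ indicate hub $i$, and let column $i$ of $L\in\mathbb R^{n\times N}$ indicate its leaves. Let $D$ be diagonal, equal to $1$ on the leaves and $\delta$ elsewhere. Then

$$
J=D-\gamma LH^\top,\qquad J^{-1}=D^{-1}+\frac\gamma\delta LH^\top .
$$

The MDP is therefore $\kappa$-conditioned with $\kappa=(1+\sqrt q)/\delta$.

### Divergence Analysis

We track the error at the hubs, $h=H^\top(v-v^*)$, and show that $\|h\|^{-1/4}$ is a supermartingale. The main part of the step in $h$ turns out to be a long vector, nearly orthogonal to $h$, divided by a scalar that is often close to zero. The first lemma gives the near-orthogonality.

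**Lemma 2.** *Let $q\ge16$ satisfy $z^2<1-9/q$. Let $G$ be $\sqrt q$ times the upper-left $(N-1)\times N$ block of a Haar orthogonal matrix of order $qN-1$. Let $B$ be a fixed matrix of the same shape with $\|B\|\le z$, and let the unit vector $\hat y$ span the kernel of $B-G$. Then $\mathbb E\langle x,\hat y\rangle^2\le C/N$ for every fixed unit vector $x$.*

*Proof.* Let $\varphi_j$ be the supremum of this expectation over $B$ and $x$ for blocks of shape $(j-1)\times j$, keeping the order $qN-1$ fixed. These blocks have densities, so their kernels are almost surely one-dimensional. Let $N-\sqrt N\le j\le N$. By invariance we may take $x=e_1$.

Write $G=[g,G']$ and $B=[Be_1,B']$, and put $W=B'-G'$. Then

$$
\langle e_1,\hat y\rangle^2=\big(1+\|W^{-1}(Be_1-g)\|^2\big)^{-1}.
$$

Given columns $2,\dots,j$ of the Haar matrix, its first column is uniform on the unit sphere of their orthogonal complement. So, given $G'$, the vector $g$ has the law of $(I-G'G'^\top/q)^{1/2}g_0$. Here $g_0/\sqrt q$ consists of $j-1$ coordinates of an independent uniform unit vector in $\mathbb R^{qN-j}$. The density of $g_0$ is radial and nonincreasing, and the Beta law of $\|g_0\|^2/q$ gives $\mathbb E\|g_0\|^{-2}\le N/(j-3)$.

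By (F1), $\|G'\|\le3$ except with probability $Ce^{-cN}$. On this event, (F5) lets us drop the shift $Be_1$. Moreover, the law of $\|Ag_0\|$ depends only on the singular values of $A$, and is monotone in them. Consequently

$$
\mathbb E\langle e_1,\hat y\rangle^2\le\frac{1}{1-9/q}\cdot\frac N{j-3}\;\mathbb E\|W^{-1}u\|^{-2}+Ce^{-cN},
$$

where $u$ is an independent uniform unit vector.

Fix $u$, and let $y'$ be a unit vector with $Wy'$ parallel to $u$. Then

$$
\|W^{-1}u\|^{-1}=|u^\top B'y'-u^\top G'y'|.
$$

Rotate the rows so that $u$ is the first coordinate vector. Now $y'$ is the kernel vector of the other $j-2$ rows, so $\mathbb E(u^\top B'y')^2\le z^2\varphi_{j-1}$. Given those rows of the Haar matrix, $u^\top G'y'$ has mean zero and variance at most $q/(qN-j+1)\le2/N$. Hence $\mathbb E\|W^{-1}u\|^{-2}\le z^2\varphi_{j-1}+2/N$.

It follows that $\varphi_j\le(1-c)\varphi_{j-1}+C/N$. Iterating $\lfloor\sqrt N\rfloor$ times from the trivial bound $1$ proves the claim. ∎

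The second lemma describes the effect of dividing by a random scalar.

**Lemma 3.** *Let $\eta/\sqrt\nu$ be a coordinate of a uniform unit vector in $\mathbb R^\nu$, with $\nu\ge10$. Let $\xi=m+\eta$ with $m\in\mathbb R$. The following hold with an absolute constant $C$.*

*(a) For any vector $x$, unit vector $u$ and $s\neq0$,*
$$\mathbb E\|x-su/\xi\|^{-1/4}\le C|s|^{-1/4}(1+|m|)^{1/2}.$$

*(b) For any $\zeta\in\mathbb C$, we have $\mathbb E|1-\zeta/\xi|^{-1/4}\le1+C|\operatorname{Re}\zeta|$.*

*(c) For each $M$ there is $c_M>0$ with the following property. If $|m|\le M$, $|\operatorname{Re}\zeta|\le|\operatorname{Im}\zeta|\le M$, and $\nu$ is large in terms of $M$, then $c_M|\operatorname{Im}\zeta|$ can be subtracted from the bound in (b).*

*Proof.* The density of $\eta$ is proportional to $(1-t^2/\nu)_+^{(\nu-3)/2}$. It is bounded and Lipschitz uniformly in $\nu$, and it converges locally uniformly to the Gaussian density. Also $\mathbb E\eta^2=1$.

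(a) Put $\tau=\langle x,u\rangle/s$. The norm is at least $|s||\tau\xi-1|/|\xi|$. This is at least $|s|/(2|\xi|)$ if $|\tau\xi|\le1/2$, and at least $|s||\xi-1/\tau|/(2\xi^2)$ otherwise. The claim follows from Cauchy–Schwarz, using $\mathbb E|\xi|\le1+|m|$ and $\sup_t\mathbb E|\xi-t|^{-1/2}\le C$.

(b) Write $\zeta=x+iy$. Replacing $\zeta$ by $x$ can only increase the integrand, which settles the case $x=0$. For $x\ne0$,

$$
|1-x/\xi|^{-1/4}=1+\frac{x}{4\xi}\mathbf 1\{|\xi|>2|x|\}+\phi(\xi/x),
$$

where $\phi$ is a fixed function. It is locally integrable and is $O(t^{-2})$ at infinity, so $\mathbb E|\phi(\xi/x)|\le C|x|$. If $p$ denotes the density of $\xi$, then

$$
\big|\mathbb E[\xi^{-1};\,|\xi|>2|x|]\big|\le\int_0^\infty\frac{|p(t)-p(-t)|}{t}\,dt\le2\|p'\|_\infty+1.
$$

(c) The event $|y|/2\le|\xi|\le|y|$ has probability at least $c_M|y|$. On it, $|1-x/\xi|\le4$ and $|\xi-\zeta|^2\ge\frac54|\xi-x|^2$. So on this event, replacing $\zeta$ by $x$ increases the integrand by at least a positive absolute constant. ∎

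We now examine one step from a fixed $v$ with $h\ne0$. Write $F=F(v)$ and $\mu=\|F\|$. Since $H^\top F=\delta h$, we have $\mu\ge\delta\|h\|$. Decompose

$$
F=\gamma Lf+F',\qquad L^\top F'=0,
$$

so that $\mu^2=\gamma^2q\|f\|^2+\|F'\|^2$. Choose a subspace $\mathcal V$ of dimension $qN-1$, supported on the leaves, that contains the range of $L$ and is orthogonal to $F'$. Give it an orthonormal basis that begins with the columns of $L/\sqrt q$. Define

$$
K=S(S^\top DS)^{-1}S^\top,\qquad w=f+H^\top KF',\qquad Z=H^\top K|_{\mathcal V},\qquad B=(\gamma^2ZZ^\top)^{-1/2}.
$$

Since $\|K\|\le1/\delta$, we always have $\|w\|\le C\mu$ and $B\succeq\delta I$.

**Lemma 4.** *If $q$ is a sufficiently large constant, the following hold uniformly in $v$.*

*(a) $\mathbb E\|w\|^{-1/2}\le C\mu^{-1/2}$.*

*(b) $\mathbb E\|B\|^2\le n^C$.*

*(c) For some $c>0$, the event $\mathcal E=\{\|B\|\le z,\ \|w\|\ge c\mu\}$ has probability at least $1-e^{-cn}$.*

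*Proof.* (a) If $\|F'\|\le\delta\|f\|/2$, then $\|w\|\ge\|f\|/2\ge c\mu$. Otherwise $\|F'\|\ge c\mu$.

In the second case, let $x\in\mathbb R^N$ be a unit vector orthogonal to $f$ and $h$. Then $Hx$ is an eigenvector of $D$ orthogonal to $F'$. So the standard Gaussian vector $s=S^\top Hx$ is independent of the pair formed by $S^\top F'$ and $\Sigma_x=S^\top DS-\delta ss^\top$. By the Sherman–Morrison formula,

$$
\langle x,w\rangle=\frac{s^\top\Sigma_x^{-1}S^\top F'}{1+\delta s^\top\Sigma_x^{-1}s}.
$$

The numerator is conditionally Gaussian, with standard deviation at least $\|S^\top F'\|/\|\Sigma_x\|$. The denominator is at most $1+\|s\|^2\|\Sigma_x^{-1}\|$. A standard Gaussian has a finite absolute moment of order $-3/4$, so Hölder's inequality and (F1) give

$$
\mathbb E|\langle x,w\rangle|^{-1/2}\le C(\mu/\sqrt n)^{-1/2}.
$$

Take $N-2$ orthonormal vectors $x_i$ of this kind. By convexity, $\|w\|^{-1/2}$ is at most $(N-2)^{-1/4}$ times the average of $|\langle x_i,w\rangle|^{-1/2}$. This proves (a).

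(b) Let $X=H^\top S$ and $\Sigma=S^\top DS-\delta X^\top X$. Let $Y$ consist of the $qN-1$ rows of $S$ along the basis of $\mathcal V$. Then $X$ is independent of $(\Sigma,Y)$, and

$$
Z=(I+\delta X\Sigma^{-1}X^\top)^{-1}X\Sigma^{-1}Y^\top.\tag{5}
$$

Let $Y_0$ be the first $2N$ rows of $Y$, where $2N\le k/2$ for large $q$. We can write $X\Sigma^{-1}Y_0^\top=\Gamma(Y_0\Sigma^{-2}Y_0^\top)^{1/2}$ with $\Gamma$ an $N\times2N$ standard Gaussian matrix. Therefore

$$
\sigma_{\min}(Z)\ge\frac{\sigma_{\min}(\Gamma)\,\sigma_{\min}(Y_0)}{\|\Sigma\|\,(1+\|X\|^2\|\Sigma^{-1}\|)}.
$$

The matrix $\Sigma$ dominates $\delta$ times the Gram matrix of the $n-N$ non-hub rows, and $n-N\ge(1+c)k$ for large $q$. Now (F1) and Hölder's inequality give (b).

(c) With probability tending to one, $n\|\Sigma^{-1}\|$ and $\|Y\|^2/n$ are bounded by constants independent of $q$. By (F2), with probability tending to one,

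$$
X\Sigma^{-1}X^\top=(\operatorname{tr}\Sigma^{-1})I+O(q^{-1/2}),
$$
$$
X\Sigma^{-1}Y^\top Y\Sigma^{-1}X^\top=\operatorname{tr}(\Sigma^{-2}Y^\top Y)\,I+O(q^{-1/2}),
$$

in spectral norm and with constants independent of $q$.

To evaluate the traces, give the leaf rows weight $u>0$ instead of $1$, and call the resulting matrix $\Sigma(u)$. By (F3), $\operatorname{tr}\Sigma(u)^{-1}$ converges in probability to the solution $\omega_q(u)$ of

$$
\theta\,\frac{u\omega_q}{1+u\omega_q}+\Big(1-\theta-\frac\theta q\Big)\frac{\delta\omega_q}{1+\delta\omega_q}=\rho.
$$

The trace is convex in $u$ and the limit is differentiable, so the derivatives converge as well. The one leaf direction missing from $Y$ contributes $O(1/n)$. Hence $\operatorname{tr}(\Sigma^{-2}Y^\top Y)\to-\omega_q'(1)$ in probability.

As $q\to\infty$, we have $\omega_q(1)\to\omega$, and implicit differentiation gives $-\omega_q'(1)\to\omega s_L/(s_L+s_A)$. By (5), up to an error that vanishes as $q\to\infty$, the quantity $\gamma^2\sigma_{\min}(Z)^2$ is, with probability tending to one, at least

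$$
\frac{\gamma^2\omega s_L}{(1+\delta\omega)^2(s_L+s_A)}=\frac{\theta(b-a)^2}{s_L+s_A}.
$$

By (4), we can fix $q$ so that the median of $\gamma\sigma_{\min}(Z)$ is at least $1/z+c$ for large $n$. By (a), the median of $\|w\|/\mu$ is at least a positive constant.

Finally, $K=(\Pi D\Pi+I-\Pi)^{-1}\Pi$, where $\Pi$ is the orthogonal projection onto the range of $S$. The inverted matrix is at least $\delta I$, and $\Pi$ is a Haar rotation of a fixed projection. Thus $\sigma_{\min}(Z)$ and $\|w\|/\mu$ are $C$-Lipschitz functions of that rotation, and (F4) gives (c). ∎

Fix $q$ large enough for Lemmas 2 and 4. Let $d$ be the direction in (2), and let $h^+=h-\alpha H^\top d$.

**Lemma 5.** *For every fixed $v$ with $h\neq0$ and every fixed $\alpha\ne0$,*

$$
\mathbb E\Big(\frac{\|h^+\|}{\|h\|}\Big)^{-1/4}\le\min\Big\{1-c\min(1,|\alpha|\sqrt n),\ \ C(|\alpha|\sqrt n)^{-1/4}\Big\}.\tag{6}
$$

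*Moreover, $\mathbb E\cos^2\angle(h,H^\top d)\le C/n$.*

*Proof. Step 1: an exact representation.* Let $O$ be orthogonal and equal to the identity on $\mathcal V^\perp$. It commutes with $D$ and fixes $F'$ and the columns of $H$. Replacing $S$ by $OS$ therefore leaves $w$ and $B$ unchanged, and replaces $Z$ by $ZO^\top$. It follows that $V=\gamma BZ$ is a Haar-distributed $N\times(qN-1)$ matrix with orthonormal rows, independent of $(w,B)$.

Let $V_1$ be the first $N$ columns of $V$, and put $G=\sqrt q\,V_1$. Then $\gamma H^\top KL=B^{-1}G$. In particular,

$$
\det(S^\top JS)=\det(S^\top DS)\det(I-B^{-1}G)\neq0\quad\text{almost surely.}
$$

The direction satisfies $d=K(F+\gamma LH^\top d)$. With $y=H^\top d+f$, this becomes $d=K(F'+\gamma Ly)$. Applying $H^\top$ gives $(B-G)y=Bw$.

Let $u=Bw/\|Bw\|$, and let the columns of $Q$ be an orthonormal basis of $u^\perp$. Let the unit vector $\hat y$ span the kernel of $Q^\top(B-G)$. Condition on $(w,B,Q^\top V)$, which determines $\hat y$. The remaining row $u^\top V$ is uniform on the unit sphere of a space of dimension $\nu=(q-1)N$. Hence $-u^\top G\hat y=\sigma\eta$, where $\eta$ is as in Lemma 3 and is independent of the conditioning, and

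$$
\sigma^2=\frac q\nu\big(1-\|Q^\top V_1\hat y\|^2\big)=\frac q\nu\Big(1-\frac{\|Q^\top B\hat y\|^2}{q}\Big).
$$

Since $y$ is a multiple of $\hat y$, we obtain

$$
y=\frac{\lambda\hat y}{\xi},\qquad h^+=h+\alpha f-\frac{\alpha\lambda\hat y}{\xi},\tag{7}
$$

where $\lambda=\|Bw\|/\sigma$, $\xi=m+\eta$ and $m=u^\top B\hat y/\sigma$.

*Step 2: sizes of the parameters.* We always have $\sigma^2\le2/N$, and so

$$
c\sqrt N\|w\|\le\lambda\le C\mu\|B\|/\sigma,\qquad |m|\le\|B\|/\sigma.
$$

On $\mathcal E$ we also have $\sigma^2\ge1/(2N)$. Applying Lemma 2 conditionally on $(w,B)$, we find that on $\mathcal E$, for every fixed unit vector $x$,

$$
c\sqrt N\mu\le\lambda\le C\sqrt N\mu,\qquad\mathbb E[m^2\mid w,B]\le C,\qquad\mathbb E[\langle x,\hat y\rangle^2\mid w,B]\le C/N.\tag{8}
$$

To control the complement of $\mathcal E$, write $V=[V_1,V_2]$. Then $N\sigma^2\ge1-\|V_1\|^2=\sigma_{\min}(V_2)^2$. This lower bound is independent of $B$, and its reciprocal has bounded mean by (F1). Lemma 4(b) now gives

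$$
\mathbb E(\|B\|/\sigma)^2\le n^C.\tag{9}
$$

*Step 3: large steps.* Put $\Lambda=|\alpha|\sqrt N\mu/\|h\|$, and note that $\Lambda\ge c|\alpha|\sqrt n$. By (7) and Lemma 3(a),

$$
\mathbb E\|h^+\|^{-1/4}\le C\,\mathbb E\big[(|\alpha|\lambda)^{-1/4}(1+|m|)^{1/2}\big].
$$

By (8), the event $\mathcal E$ contributes at most $C(|\alpha|\sqrt N\mu)^{-1/4}$. By Hölder's inequality, its complement contributes at most

$$
C(|\alpha|\sqrt N)^{-1/4}\big(\mathbb E\|w\|^{-1/2}\big)^{1/2}\big(\mathbb E(1+\|B\|/\sigma)^2\big)^{1/4}\,\mathbb P(\mathcal E^c)^{1/4}.
$$

This is of smaller order by Lemma 4 and (9). So the left side of (6) is at most $C\Lambda^{-1/4}$, which proves the second bound in (6). Fix a constant $\Lambda_0$ such that $C\Lambda_0^{-1/4}\le1/2$. The first bound then holds for $\Lambda\ge\Lambda_0$.

*Step 4: small steps.* Let $\Lambda\le\Lambda_0$ and $\tilde h=h+\alpha f$. Then $\|\tilde h\|=(1+O(\Lambda/\sqrt N))\|h\|$. Identifying a plane containing $\tilde h$ and $\hat y$ with $\mathbb C$, we get $\|h^+\|=\|\tilde h\|\,|1-\zeta/\xi|$, where

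$$
|\zeta|=\frac{|\alpha|\lambda}{\|\tilde h\|},\qquad|\operatorname{Re}\zeta|=|\zeta|\,\frac{|\langle\tilde h,\hat y\rangle|}{\|\tilde h\|}.
$$

Both $\zeta$ and $m$ are determined by the conditioning in Step 1.

On $\mathcal E$ we have $c\Lambda\le|\zeta|\le C\Lambda$. Using (8) on $\mathcal E$, and (9) with Cauchy–Schwarz on its complement, we get $\mathbb E|\operatorname{Re}\zeta|\le C\Lambda/\sqrt N$. By (8) and Markov's inequality, there is a constant $M$ such that, with probability at least $1/2$,

$$
|m|\le M,\qquad|\operatorname{Re}\zeta|\le|\operatorname{Im}\zeta|\le M,\qquad|\operatorname{Im}\zeta|\ge c\Lambda.
$$

By Lemma 3(b) and (c), the left side of (6) is at most

$$
\Big(1+\frac{C\Lambda}{\sqrt N}\Big)\Big(1+\frac{C\Lambda}{\sqrt N}-c\Lambda\Big)\le1-\frac{c\Lambda}2.
$$

This completes the proof of (6).

*Step 5: the angle.* Since $H^\top d=y-f$,

$$
|\cos\angle(h,H^\top d)|\le\frac{|\langle h,\hat y\rangle|}{\|h\|}+\frac{2\|f\|}{\|y\|}.
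$$

On $\mathcal E$, the last term is at most $C|\xi|/\sqrt N$. The claim follows from (8) and the bound $\mathbb P(\mathcal E^c)\le e^{-cn}$. ∎

We can now state the main result.

**Theorem 1 (Divergence).** *Let $\gamma\in(\gamma_c,1)$ and $\rho\in(\rho_-,\rho_+)$. There are constants $\kappa,c,C>0$ such that, for every $n\ge C$, the MDP above is $\kappa$-conditioned and SubNVI started at $v_0=0$ has the following properties. Write $e_t=\|v_t-v^*\|_\infty$.*

1. *For any predictable step sizes and any $\varepsilon\in(0,1)$, we have $\mathbb P(\inf_te_t\le\varepsilon e_0)\le\varepsilon^{1/4}$. In particular, $\mathbb P(v_t\to v^*)=0$. Moreover, $e_t\to\infty$ almost surely on the event $\sum_t|\alpha_t|=\infty$.*
2. *For a constant step size $\alpha\neq0$, we have $\liminf_te_t^{1/t}\ge c|\alpha|\sqrt n$ almost surely.*
3. *Suppose that $\alpha_t$ may also depend on $S_t$, and that each step may start from any earlier iterate selected before $S_t$ is drawn. Then $\mathbb P(\min_{s\le t}e_s\le e_0/2)\le Ct/n$ for every $t$.*

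*Proof.* Let $h_t=H^\top(v_t-v^*)$. We have $e_t\ge\|h_t\|/\sqrt N$, with equality at $t=0$.

For predictable step sizes, (6) shows that $U_t=\|h_t\|^{-1/4}$ is an almost surely finite, nonnegative supermartingale. The maximal inequality gives the first bound in part 1. The process

$$
U_t\prod_{s<t}\big(1-c\min(1,|\alpha_s|\sqrt n)\big)^{-1}
$$

is also a nonnegative supermartingale, so it is almost surely bounded. If $\sum_s|\alpha_s|=\infty$, the product tends to infinity, and hence $U_t\to0$. Part 2 follows in the same way from the second bound in (6).

For part 3, let $\chi_s$ be the squared cosine of Lemma 5 at step $s$. Set $\chi_s=0$ if that step starts with zero hub error. Whatever the step size, the step retains at least a fraction $1-\chi_s$ of the squared hub error. Therefore

$$
\min_{s\le t}\|h_s\|^2\ge\|h_0\|^2\prod_{s<t}(1-\chi_s)\ge\|h_0\|^2\Big(1-\sum_{s<t}\chi_s\Big).
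$$

Since $\mathbb E\chi_s\le C/n$, Markov's inequality finishes the proof. ∎

**Remark 1.** The instance separates SubNVI from SNVI. For one action, the sketched Newton–Raphson direction of Yuan, Lazaric, and Gower (2022) is the orthogonal projection of $v-v^*$ onto the range of $J^\top S$. Its norm is at least $\|\Pi J(v-v^*)\|/\|J\|$, with $\Pi$ as in Lemma 4. So for $\alpha\in(0,2)$, each SNVI step multiplies the mean squared error by at most

$$
1-\frac{\alpha(2-\alpha)\,k}{n\,\|J\|^2\|J^{-1}\|^2}.
$$

With the same sketches, SNVI thus converges on this MDP at a rate independent of $n$.

**Remark 2.** Theorem 1 concerns Gaussian sketches, or equivalently uniformly random subspaces. It does not cover the coordinate sketches used in the experiments of Liu et al. For those, $S^\top JS$ is a strictly diagonally dominant principal submatrix of $J$.

## Convergence Outside the Window

In this section, $\gamma<\gamma_c$ or $\rho\notin[\rho_-,\rho_+]$, so $\Theta<1$ by Lemma 1.

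### The Mean Step

We use the following result from Section 2 of Bandeira, Boedihardjo, and van Handel (2023). Let $X=A_0+\sum_ig_iA_i$, where the $A_i$ are self-adjoint matrices of order $j\ge2$ and the $g_i$ are independent standard Gaussians. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where the $s_i$ are free standard semicircular variables with trace $\tau$. Put $\sigma_X^2=\|\sum_{i\ge1}A_i^2\|$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $X$. Then:

- **(B1)** With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C\big(\sqrt{v_X\sigma_X}(\log j)^{3/4}+v_Xt\big)$ of the spectrum of $X_{\rm free}$, where $C$ is absolute.
- **(B2)** For $\epsilon>0$, we have $\|\mathbb E(i\epsilon-X)^{-1}-(\mathrm{id}\otimes\tau)(i\epsilon-X_{\rm free})^{-1}\|\le v_X^2\sigma_X^2\epsilon^{-5}$.

**Lemma 6.** *Let $J=I-\gamma P$, with $P$ stochastic and $\|J^{-1}\|\le\kappa$. Put $K_J=S(S^\top JS)^\dagger S^\top$. There are $\omega\in[c,C]$ and an event $\mathcal A$ of probability at least $1-e^{-cn}$ such that, with $R=(I+\omega J)^{-1}$,*

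$$
\|K_J\|\le C\ \text{ on }\mathcal A,\qquad\big\|\mathbb E[JK_J\mathbf 1_{\mathcal A}]-(I-R)\big\|\le Cn^{-1/6}.
$$

*Proof. Step 1: the choice of $\omega$.* The matrix $R=(1-b)\sum_{j\ge0}(b\gamma P)^j$ is nonnegative and has row sums $1-a$. So $u_s=1-R_{ss}$ lies in $[a,b]$. By continuity we can choose $\omega$ with $\sum_su_s=k$. Then $a\le k/n\le b$, and hence $\omega\in[c,C]$.

The off-diagonal entries in row $s$ of $R$ sum to $u_s-a$. The squared norm of row $s$ of $I-R$ is therefore at most

$$
u_s^2+(u_s-a)^2\le2bu_s-a(2b-a).
$$

The inequality holds because the left side is convex in $u_s$ and the two sides agree at $a$ and $b$. Summing over $s$ gives

$$
\vartheta:=\|I-R\|_F^2/k\le\Theta(\gamma,k/n)\le1-c.\tag{10}
$$

*Step 2: linearization.* Consider

$$
\mathcal L=\begin{pmatrix}J^{-1}&S/\sqrt n\\S^\top/\sqrt n&0\end{pmatrix}=A_0+\sum_ig_iA_i,
$$

where the $g_i$ are the entries of $S$. If $\mathcal L$ is invertible, so is $S^\top JS$, and the upper-left block of $\mathcal L^{-1}$ is $J-JK_JJ$. For block-diagonal $Y=\operatorname{diag}(Y_1,Y_2)$,

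$$
\mathcal S(Y):=\sum_{i\ge1}A_iYA_i=\operatorname{diag}\Big(\frac{\operatorname{tr}Y_2}{n}I_n,\ \frac{\operatorname{tr}Y_1}{n}I_k\Big).
$$

Let $\mathcal G=\operatorname{diag}(JR,-\frac{\omega n}{k}I_k)$. Since $\omega JR=I-R$ has trace $k$, we have $A_0=\mathcal G^{-1}+\mathcal S(\mathcal G)$.

*Step 3: inverting the free model.* Realize $s_i=\ell_i+\ell_i^*$ by creation operators on the full Fock space. Then $\ell_i^*\ell_j=\mathbf 1\{i=j\}$, and $\tau$ is the vacuum state. Put

$$
N_+=\sum_i\mathcal GA_i\otimes\ell_i,\qquad N_-=\sum_iA_i\mathcal G\otimes\ell_i^*.
$$

Multiplying out gives

$$
\mathcal L_{\rm free}=(I+N_-)(\mathcal G^{-1}\otimes1)(I+N_+).
$$

We have $(N_+^j)^*N_+^j=\Phi^j(I)\otimes1$, where $\Phi(Y)=\mathcal S(\mathcal G^\top Y\mathcal G)$. On matrices with scalar blocks,

$$
\Phi\big(\operatorname{diag}(y_1I,y_2I)\big)=\operatorname{diag}\Big(\frac{\omega^2n}{k}y_2I,\ \frac{\vartheta k}{\omega^2n}y_1I\Big).
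$$

Thus $\|N_+\|\le C$ and $\|N_+^2\|^2=\vartheta$. By (10), the Neumann series gives $\|(I+N_+)^{-1}\|\le C$. The same argument applies to $N_-^*$, with $\mathcal G^\top$ in place of $\mathcal G$. Hence $\|\mathcal L_{\rm free}^{-1}\|\le C$. Since $N_-$ and $N_+^*$ annihilate the vacuum, $(\mathrm{id}\otimes\tau)\mathcal L_{\rm free}^{-1}=\mathcal G$.

*Step 4: transfer.* Let $X=\begin{pmatrix}0&\mathcal L\\\mathcal L^\top&0\end{pmatrix}$, for which $\sigma_X=1$ and $v_X^2=4/n$. By (B1) with $t=c\sqrt n$, the event $\mathcal A=\{\|\mathcal L^{-1}\|\le C\}$ has probability at least $1-e^{-cn}$. On this event $\|K_J\|\le C$.

Also, $\|(i\epsilon-X)^{-1}+X^{-1}\|\le C\epsilon$ on $\mathcal A$, and the same bound holds for $X_{\rm free}$. So (B2) yields

$$
\|\mathbb E[\mathcal L^{-1}\mathbf 1_{\mathcal A}]-\mathcal G\|\le C\epsilon+\frac{e^{-cn}}\epsilon+\frac4{n\epsilon^5}.
$$

Take $\epsilon=n^{-1/6}$, extract the upper-left block, and multiply on the right by $J^{-1}$. ∎

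Both row estimates in Step 1 are equalities for absorbing states and for leaves. This is why the instances of Theorem 1 fill the whole window.

### Convergence Analysis

The policy changes along the iteration, so we need one Lyapunov function that works for all policies.

**Lemma 7.** *For every $\kappa$-conditioned MDP there is a norm $\|\cdot\|_\diamond$ with the following properties, where the constants depend only on $\kappa$:*

- *$c\|x\|\le\|x\|_\diamond\le C\|x\|$;*
- *$\Psi(x)=\frac12\|x\|_\diamond^2$ has a $C$-Lipschitz gradient;*
- *$\|\gamma P_\pi x\|_\diamond\le(1-c)\|x\|_\diamond$ for every stationary policy $\pi$.*

*Proof.* For $u\ge0$, let $\mathcal W(u)$ be the unsmoothed optimal value function for the state reward $u$. The map $\mathcal W$ is monotone and continuous, and $\|\mathcal W(u)\|\le\kappa\|u\|$.

Put $\epsilon=1/(2\kappa)$. Starting from zero, the iteration $w\leftarrow\mathcal W(u+\epsilon w)$ increases and stays within the ball of radius $2\kappa\|u\|$. Its limit satisfies

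$$
w_s=u_s+\epsilon w_s+\gamma\max_aP_{sa}^\top w.
$$

Thus $w\ge u$, and $\gamma P_\pi w\le(1-\epsilon)w$ for all $\pi$. Taking $u=|x|$ shows that the norm

$$
\|x\|_\circ=\sup_{j\ge0}\ \sup_{\pi_1,\dots,\pi_j}(1-\epsilon)^{-j}\|\gamma^jP_{\pi_j}\cdots P_{\pi_1}x\|
$$

lies between $\|x\|$ and $2\kappa\|x\|$. Every $\gamma P_\pi$ contracts this norm by the factor $1-\epsilon$.

Following Chen et al. (2020), define

$$
\|x\|_\diamond^2=\min_y\big\{\|y\|_\circ^2+\|x-y\|^2/t\big\}.
$$

This is a norm, and $\Psi$ is a Moreau envelope with a $(1/t)$-Lipschitz gradient. By Cauchy–Schwarz, $\|x\|_\diamond\le\|x\|_\circ\le\sqrt{1+4\kappa^2t}\,\|x\|_\diamond$. A sufficiently small constant $t$ therefore preserves the contraction. ∎

**Theorem 2 (Linear rate).** *Let $\gamma,\rho\in(0,1)$, with $\gamma<\gamma_c$ or $\rho\notin[\rho_-,\rho_+]$. For every $\kappa$ there are $c,C>0$ such that the following holds. Take any $\kappa$-conditioned MDP with $n\ge C$ states, any $\beta>0$, any $v_0$ and any $M\ge1$. Run SubNVI with a constant step size*

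$$
0<\alpha\le\frac{c}{1+\beta M\|F(v_0)\|}.
$$

*Then, for every $t_{\max}$, with probability at least $1-M^{-2}-t_{\max}e^{-cn}$,*

$$
\|v_t-v^*\|\le CMe^{-c\alpha t}\|v_0-v^*\|\qquad\text{for all }t\le t_{\max}.
$$

*If the MDP has one action, the condition $0<\alpha\le c$ suffices.*

*Proof.* Fix $v$, write $F=F(v)$, and apply Lemma 6 to $J=J(v)$. On $\mathcal A$, the direction $d=K_JF$ satisfies $\|d\|\le C\|F\|$.

The Hessian of the log-sum-exp function, evaluated on a vector $x$, is at most $\beta\|x\|_\infty^2$. Hence $F(v-\alpha d)=F-\alpha Jd+\Delta$, where

$$
|\Delta_s|\le\tfrac12\beta\alpha^2\|d\|_\infty\max_a\gamma P_{sa}^\top|d|.
$$

So $\|\Delta\|\le C\beta\alpha^2\|F\|^2$ on $\mathcal A$. With one action, $\Delta=0$.

By Lemma 7 and the series $R=(1-b)\sum_j(b\gamma P_\pi)^j$ with $b\ge c$, the matrix $R$ contracts $\|\cdot\|_\diamond$ by a factor $1-c$. Therefore

$$
\langle\nabla\Psi(F),(I-R)F\rangle\ge\|F\|_\diamond^2-\|F\|_\diamond\|RF\|_\diamond\ge c\|F\|^2.
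$$

Suppose that $\alpha(1+\beta\|F\|)\le c_0$ for a small constant $c_0$. With one action, suppose only that $\alpha\le c_0$. The smoothness of $\Psi$ and Lemma 6 give

$$
\begin{aligned}
\mathbb E\big[\Psi(F(v-\alpha d))\mathbf 1_{\mathcal A}\big]&\le\Psi(F)-c\alpha\|F\|^2+C\alpha(n^{-1/6}+c_0)\|F\|^2\\
&\le(1-c_1\alpha)\Psi(F)
\end{aligned}\tag{11}
$$

for a constant $c_1>0$.

Let $\mathcal A_s$ be the event of Lemma 6 at step $s$, and define

$$
U_t=(1-c_1\alpha)^{-t}\,\Psi(F(v_t))\prod_{s<t}\mathbf 1_{\mathcal A_s}.
$$

Stop this process when it first exceeds $M^2U_0$. Until then, and while all the events $\mathcal A_s$ hold, we have $\|F(v_t)\|\le CM\|F(v_0)\|$. So (11) applies, and the stopped process is a nonnegative supermartingale. It exceeds $M^2U_0$ with probability at most $M^{-2}$. Some $\mathcal A_s$ with $s<t_{\max}$ fails with probability at most $t_{\max}e^{-cn}$. Outside these two events,

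$$
\|F(v_t)\|\le CMe^{-c\alpha t}\|F(v_0)\|\qquad\text{for all }t\le t_{\max}.
$$

Finally, averaging the Jacobian along the segment from $v^*$ to $v$ gives $F(v)=(I-\gamma P_{\bar\pi})(v-v^*)$ for a stationary policy $\bar\pi$. Thus $\|F(v)\|$ and $\|v-v^*\|$ agree up to factors depending only on $\kappa$. ∎

## Conclusion

For Gaussian sketches of proportional size, the asymmetry of the Bellman Jacobian limits subspace Newton methods exactly in the window (1). Inside the window, there is a well-conditioned one-action MDP on which no predictable step-size rule converges, while the normal equations used by SNVI do converge. Outside the closed window, damping gives a linear rate with high probability on all large, uniformly well-conditioned MDPs.

Our results do not cover the boundary of the window, and Theorem 2 does not cover MDPs whose conditioning deteriorates with $n$. It is also open whether other dense sketches, such as subsampled Hadamard transforms, have the same window.
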